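# MomentSFT: Optimizing Coverage from Demonstrations Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning (SFT) prepares a model for reinforcement learning when it keeps correct responses within reach of repeated sampling. The coverage profile measures this property, but it depends on the expert's probabilities, which the learner never sees. Even when some model in the class covers the expert perfectly, minimizing cross-entropy can leave $\exp(\widetilde\Omega(1/\varepsilon))$ rollouts necessary to solve all but an $\varepsilon$ fraction of prompts.

We show that coverage can nevertheless be optimized efficiently. For autoregressive linear models and an arbitrary expert, our algorithm minimizes any fixed odd moment of the coverage profile, jointly with the KL divergence, in polynomial time. Its approximation factor is independent of sequence length, dimension and vocabulary size. When the class covers the expert, training time $d^{O(k)}$ reduces the rollout budget to $\exp(O_k(\varepsilon^{-1/k}))$. A statistical query lower bound shows that this trade-off is tight up to the constant in the exponent of $d$.

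## 1 Introduction

Reinforcement learning (RL) with verifiable rewards needs an initialization that sometimes samples a correct response. Chen et al. (2026) formalize this requirement as *coverage*. Malladi et al. (2026) introduce TailSFT, which improves coverage by dropping demonstrations whose loss has already fallen far below its initial value. They resort to this filter partly because coverage depends on unknown expert probabilities, and their theory treats a setting without prompts or function approximation.

The missing probabilities matter most when the expert lies outside the model class. Suppose the demonstrations are samples from an unknown model in the class, kept only if they pass a verifier. That model covers the expert. However, cross-entropy controls only the *mean* log density ratio, so it may give up a rare group of prompts in exchange for small gains on all the others.

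The tournaments of Chen et al. avoid this failure by comparing all pairs of models, which is not efficient. Results for Hellinger distance suggest that efficiency could be out of reach: under standard assumptions, every efficient learner amplifies misspecification by a factor that grows with the sequence length (Rohatgi et al., 2025). We therefore ask:

> *Can an efficient algorithm optimize coverage from demonstrations alone, and how many rollouts can additional fine-tuning compute save?*

**Contributions.** We answer both questions for autoregressive linear models, the computational testbed used by Chen et al. and Rohatgi et al.

1. We give a polynomial-time proper learner, MomentSFT, that competes with the best model in the class on higher moments of the coverage profile. It makes no assumption on the expert or the prompt distribution (Theorem 3.1).
2. We show that near-optimal coverage has an *observable certificate*: a tensor that can be estimated from held-out demonstrations has small norm (Theorem 3.3).
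3. We prove a matching lower bound for statistical query (SQ) learners. It holds even when the expert is the known initial policy conditioned on a verifier (Theorem 4.1).

The table gives the consequences when some model covers the expert within a constant factor. Here $d$ stands for the problem size.

| Learner | Training cost | Logarithm of the rollout budget for failure rate $\varepsilon$ |
|---|---|---|
| Cross-entropy | polynomial | $\widetilde\Theta(\varepsilon^{-1})$ |
| Tournament (Chen et al., 2026) | search over the class | $O(\log(1/\varepsilon))$ |
| **MomentSFT of order $k$** | $d^{O(k)}$ | $O(k^2\varepsilon^{-1/k})$ |
| **Any SQ learner** | at most $d^{(k+1)/4}/16$ | $\Omega(\varepsilon^{-1/k})$ |

**Broader outlook.** These bounds give an exchange rate between compute spent in one stage of training and sampling spent in the next. They also locate the expensive step, which is identifying the demonstrations that form the tail. On our hard instances, one bit of side information per demonstration lets offset filtering reach a constant budget in polynomial time (Proposition 4.2).

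## 2 Preliminaries on Coverage

**Notation and setting.** We observe independent demonstrations $(x,y)$ with $x\sim\mu$ and $y\sim\pi_{\mathrm D}(\cdot\mid x)$. Responses lie in $\mathcal V^H$ for a finite vocabulary with $|\mathcal V|\ge2$. Expectations and the norms $\|\cdot\|_k$ refer to this law unless marked otherwise, and $\|\cdot\|$ is the Euclidean norm. We write $\ell_\pi=-\log\pi(y\mid x)$ and $\pi_h(v)=\pi(v\mid x,y_{<h})$. The letter $C$ denotes absolute constants.

The model class is
$$\pi_{\theta,h}(v)\propto\exp\langle\theta,\phi_h(v)\rangle,\qquad \phi_h(v)=\phi(x,y_{<h},v)\in\mathbb R^d,\qquad\theta\in\Theta .$$
The feature map is known, with $\|\phi\|\le B$ and $B\ge1$. The set $\Theta$ is a closed convex subset of the unit ball. A pretrained model with bounded logits can be included by using its logit as a feature. We work in real arithmetic, with oracles for $\phi$ and for projection onto $\Theta$.

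**The coverage profile.** Let $A_\pi=\log\frac{\pi_{\mathrm D}(y\mid x)}{\pi(y\mid x)}$. The coverage profile is $\mathrm{Cov}_M(\pi)=\Pr[A_\pi\ge\log M]$, and the KL divergence is $\mathrm{KL}(\pi)=\mathbb EA_\pi$.

**Definition 2.1 (Coverage moments).** Define
$$\mathcal C_k(\pi)=\big\|[A_\pi]_+\big\|_k=\Big(\int_0^\infty ks^{k-1}\,\mathrm{Cov}_{e^s}(\pi)\,ds\Big)^{1/k},\qquad \mathcal D_k(\pi)=\mathcal C_k(\pi)+k\,\mathrm{KL}(\pi)^{1/k}.$$

Let $\mathrm{pass@}K(\pi)$ be the probability that $K$ independent responses to a random prompt include a correct one. If all demonstrations are correct, then for $M>1$,
$$\mathrm{Cov}_M(\pi)\le\Big(\frac{\mathcal C_k(\pi)}{\log M}\Big)^k,\qquad \mathrm{pass@}K(\pi)\ge1-2\,\mathrm{Cov}_M(\pi)-e^{-K/(2M)}.\tag{1}$$
The first bound is Markov's inequality. For the second, on all but a $2\,\mathrm{Cov}_M(\pi)$ fraction of prompts, at least half the expert's mass satisfies $\pi\ge\pi_{\mathrm D}/M$. On those prompts, $\pi$ succeeds with probability at least $1/(2M)$.

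**Expert conditioning.** The class *$N$-covers* the expert if some $\theta\in\Theta$ satisfies $\pi_{\mathrm D}\le N\pi_\theta$ on almost every prompt. This holds when $\pi_{\mathrm D}(\cdot\mid x)$ is $\pi_\theta(\cdot\mid x)$ conditioned on an arbitrary set $S_x$ of probability at least $1/N$. Malladi et al. study the prompt-free case in which the conditioned model is known. Here both $\theta$ and the sets $S_x$ are unknown.

## 3 MomentSFT: Learning a Reference for Filtering

The algorithm has two stages. It first learns a reference model $Q$ outside the class. It then trains $\pi_\theta$ with an offset loss relative to $Q$.

### 3.1 The MomentSFT Algorithm

Fix an odd $k\ge3$ and an autoregressive model $Q$ with bounded log probabilities. Given a demonstration, draw independent *decoy* tokens $y'_h\sim Q_h$. Each decoy is drawn at the demonstrated prefix and is never fed back into it. Define vectors in $\mathbb R^{d+1}$ by
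$$f_h(v)=\big(\phi_h(v),-\log Q_h(v)\big),\qquad \Delta_h=f_h(y_h)-f_h(y'_h),\qquad \Sigma_h=\Delta_1+\dots+\Delta_h .$$
For $j\in\{1,k\}$, let
$$\Gamma^{(j)}_h=\tfrac12\,\mathbb E_{y'}\Big[\Big((\Sigma_{h-1}+\Delta_h)^{\otimes(j-1)}+(\Sigma_{h-1}-\Delta_h)^{\otimes(j-1)}\Big)\otimes\Delta_h\Big].$$
The pair $\Gamma_h=(\Gamma_h^{(1)},\Gamma_h^{(k)})$ is a function of $(x,y_{\le h})$. We write $\Gamma_h(v)$ for its value at $y_h=v$. The *score* of $Q$ is
$$G(Q)=\mathbb E\sum_{h=1}^H\Gamma_h .$$
Its first-order part is an ordinary log-likelihood gradient. Its order-$k$ part weights each token by the evidence accumulated so far along the sequence.

> **Algorithm 1 (MomentSFT).** The inputs are $k$ and an accuracy $\xi\in(0,1]$. Appendix B.2 sets the parameters $\tau,\alpha,\nu$.
>
> 1. Let $Q$ be uniform.
> 2. From fresh demonstrations, compute an estimate $\widehat G$ with $\|\widehat G-G(Q)\|\le\tau/4$. If $\|\widehat G\|\le3\tau/4$, go to step 4.
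> 3. Set $U=\widehat G/\|\widehat G\|$, make the following update, and return to step 2:
> $$Q_h(v)\leftarrow(1-\alpha)\,Q_h(v)\big(1+\nu\langle U,\Gamma_h(v)\rangle\big)+\alpha/|\mathcal V|.$$
> 4. Return $\widehat\theta\in\Theta$ that minimizes the following convex objective to within $(\xi/4)^k$:
> $$J(\theta)=\mathbb E\Big[[\ell_{\pi_\theta}-\ell_Q]_+^k+k^k\ell_{\pi_\theta}\Big].$$

The first term of $J$ ignores a demonstration once $\pi_\theta$ fits it as well as the reference does. The second term keeps the KL divergence small.

### 3.2 Warm-Up: Two Prompts

Take binary tokens, $H\ge3$ and $\Theta=[0,1]$, and let token $0$ always have logit zero. There are two prompts.

- The rare prompt has probability $\varepsilon=1/(1+H\log H)$. The expert writes the only correct response, $1^H$. Token $1$ has logit $\theta\log H$ at every position.
- On the common prompt, the expert writes $0$ followed by fair bits. Token $1$ has logit $\theta$ at the first position and zero afterward.

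At $\theta=1$ we have $\pi_{\mathrm D}\le4\pi_\theta$. However, the population log-likelihood is strictly concave, and its derivative at zero is $\frac12\varepsilon H\log H-\frac12(1-\varepsilon)=0$. Cross-entropy therefore selects $\theta=0$, which needs $2^H=\exp(\widetilde\Omega(1/\varepsilon))$ rollouts on the rare prompt.

The two prompts cancel in the first-order score. In the third-order score, the rare prompt contributes order $\varepsilon(H\log H)^3$ and the common prompt contributes $O(1)$. The next section shows that higher-order scores always detect such failures.

### 3.3 Theoretical Analysis

**Theorem 3.1 (Agnostic coverage optimization).** Let $k\ge3$ be odd, and let $\mu$ and $\pi_{\mathrm D}$ be arbitrary. Algorithm 1 uses $(kdBH|\mathcal V|/\xi)^{O(k)}$ time and demonstrations. With probability at least $0.99$,
$$\mathcal D_k(\pi_{\widehat\theta})\le Ck\,\min_{\theta\in\Theta}\mathcal D_k(\pi_\theta)+\xi .$$

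**Corollary 3.2 (Rollout budget).** Suppose the class $N$-covers the expert and all demonstrations are correct. Take $\xi=1$. On the event of Theorem 3.1, for every $\varepsilon\in(0,1/2)$, we have $\mathrm{Cov}_K(\pi_{\widehat\theta})\le\varepsilon$ and $\mathrm{pass@}K(\pi_{\widehat\theta})\ge1-\varepsilon$ whenever
$$\log K\ge Ck(k+\log N)\,\varepsilon^{-1/k}.$$

The algorithm needs neither $N$ nor $\varepsilon$. Already at $k=3$, it replaces the exponent $1/\varepsilon$ of cross-entropy by its cube root. The main step in the proof is the following structural result.

**Theorem 3.3 (Coverage certificate).** For every $\mu$ and $\pi_{\mathrm D}$, and every autoregressive $Q$ with bounded log probabilities,
$$\mathcal D_k(Q)\le Ck\,\min_{\theta\in\Theta}\mathcal D_k(\pi_\theta)+Ck^2\|G(Q)\|^{1/k}.$$

To see why the horizon does not appear, project $\Sigma_h$ onto $(\theta,1)$. The softmax normalizers cancel between each token and its decoy, leaving a running total of evidence for $\pi_\theta$ against $Q$. Under $\pi_\theta$, this total drifts upward. Passing from $\pi_\theta$ to the expert costs one log density ratio for the *whole sequence*. Up to that cost, the order-$k$ score dominates the $k$th power of the total, so badly covered demonstrations cannot be canceled by the others. Appendix B gives the proofs.

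**Connections to prior work.** Chen et al. (2026) prove $\mathrm{Cov}_M\le\mathrm{KL}/\log(M/e)$, which gives the first row of the table. Their sharper guarantees for efficient algorithms assume realizability. Under misspecification, Xu et al. (2026) obtain a horizon-free approximation factor for KL divergence.

For squared Hellinger distance, Rohatgi et al. (2025) rule out an efficient horizon-free factor under a noisy parity assumption. Jiang et al. (2026) show that the optimal factor for efficient proper learning with binary tokens and bounded logits is $\Theta(\sqrt H)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Hellinger bounds do not give small failure rates in our setting, because conditioning can put the expert at constant distance from the class. To our knowledge, Theorem 3.1 is the first efficient agnostic guarantee with a horizon-free factor that controls the coverage tail beyond its mean.

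Several of our tools are borrowed:

- Steps 2 and 3 follow the boosting argument from multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Alvarez-Melis et al. (2022) and Cao and Vempala (2025) use such arguments for language models.
- The decoys adapt the tangent-sequence device (de la Peña and Giné, 1999). They cancel normalizers as in ranking-based noise-contrastive estimation (Ma and Collins, 2018).
- Step 4 adapts the offset loss of Malladi et al. (2026). Learned references for data selection appear in Mindermann et al. (2022).

## 4 The Cost of Finding the Tail

### 4.1 A Matching Lower Bound

An SQ learner (Kearns, 1998) adaptively submits functions $g(x,y)\in[-1,1]$ and receives $\mathbb Eg$ up to an adversarial error $\tau$. If it makes $T$ queries, its *cost* is $T/\tau^2$. It may perform unlimited other computation and output any policy. This model includes approximate gradient descent on filtered or reweighted population losses with bounded gradients. It also includes Algorithm 1.

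**Theorem 4.1 (Lower bound).** Let $t\ge1$ be an integer, let $q\ge32$ be a power of two with $q\ge8t\log q$, and let $n\ge q^2$. Set
$$H=q/4,\qquad|\mathcal V|=q,\qquad d=(Hnq)^2,\qquad\varepsilon=q^{-t}/2,$$
and let $\Theta$ be the unit ball. There is a feature map with $B\le\sqrt d$ such that, for every SQ learner of cost at most $d^{(t+1)/4}/16$, some instance has the following properties.

1. The expert is the uniform initial policy $\pi_0$ conditioned on the set $S_x$ of correct responses.
2. The class $7$-covers the expert.
3. With probability at least $3/4$, the learner's output satisfies $\mathrm{Cov}_K\ge\varepsilon$ and $\mathrm{pass@}K\le1-\varepsilon$ for every $K\le q^{q/4}/16$.

Appendix C gives the proof. Three choices of parameters show in what sense Algorithm 1 is optimal.

**The trade-off is tight.** Take $t=k$. A learner of cost at most $d^{(k+1)/4}/16$ needs $\log K=\Omega(\varepsilon^{-1/k}\log q)$, while cost $d^{O(k)}$ achieves $\log K=O(k^2\varepsilon^{-1/k})$. Thus polynomial time achieves the budget $\exp(O(\varepsilon^{-c}))$ for every fixed $c>0$, and no SQ learner of polynomial cost achieves $\exp(\varepsilon^{-o(1)})$.

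**The running time of Theorem 3.1 is necessary.** Take $t=k-1$. By (1), the output has $\mathcal C_k=\Omega(H^{1/k})$, whereas $\min_\theta\mathcal D_k(\pi_\theta)=O(k)$. Any approximation factor that depends only on $k$ therefore requires SQ cost $d^{\Omega(k)}$.

**The combined cost is quasi-polynomial.** Suppose $d,B,H,|\mathcal V|$ and $N$ are polynomial in $1/\varepsilon$. With $k\approx\log(1/\varepsilon)$, both training time and rollout budget are $\exp(O(\log^2(1/\varepsilon)))$. Conversely, let $t$ be a large power of two, $q=t^2$ and $n=q^t$. Then the SQ cost or the budget is at least
$$\exp\Big(\Omega\Big(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\Big).$$

### 4.2 Difficulty Labels Remove the Barrier

The following observation identifies what the learner in Theorem 4.1 is missing.

**Proposition 4.2.** Suppose the expert is a known policy $\pi_0$ conditioned on $S_x$, and the class $N$-covers it. Let $p(x)=\pi_0(S_x\mid x)$, and suppose each demonstration carries a label $\widehat p(x)\in[p(x),\kappa p(x)]$. Run averaged projected SGD on the offset loss
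$$[\ell_{\pi_\theta}-\ell_{\pi_0}+\log\beta(x)]_+,\qquad\beta(x)=1/(N\widehat p(x)).$$
After $O(B^2H^2/\varepsilon^2)$ steps, the expected value of $\mathrm{Cov}_{e\kappa N}$ is at most $\varepsilon$.

*Proof.* The loss is convex and $2BH$-Lipschitz. It vanishes at the covering model, since $\pi_\theta\ge\pi_0/(Np)\ge\beta\pi_0$ on demonstrations. The standard SGD bound therefore gives expected loss at most $\varepsilon$. Wherever the loss is below $1$, the output exceeds $\beta\pi_0/e\ge\pi_{\mathrm D}/(e\kappa N)$. Markov's inequality finishes the proof. ∎

In the instances of Theorem 4.1, $p(x)$ takes only two values. Revealing that one bit gives $\mathrm{Cov}_{20}\le\varepsilon$ in expectation, in polynomial time.

## 5 Discussion

Coverage can be optimized without the expert's probabilities, and for SQ learners we have determined the cost up to constants in the exponent. An informative reference loss, which TailSFT tries to obtain from the initial policy, can replace a superpolynomial amount of computation.

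Our results concern frozen features, and Algorithm 1 is not practical as written. The lower bound applies to SQ learners that use no verifier during training, so it does not constrain a later RL stage that adapts to rewards. We leave open whether quasi-polynomial training time can achieve a polynomial rollout budget.

## References

- D. Alvarez-Melis, V. Garg, A. T. Kalai. Why GANs are overkill for NLP. arXiv:2205.09838, 2022.
- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
- X. Cao, S. Vempala. Provable long-range benefits of next-token prediction. arXiv:2512.07818, 2025.
- F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy, D. Foster. The coverage principle: How pre-training enables post-training. ICLR, 2026.
- V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.
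- I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.
- V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
- P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT, 2022.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- T. Jiang, H. Zhang, Y. Li, S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS, 2019.
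- Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models. EMNLP, 2018.
- S. Malladi, S. Jelassi, D. Foster, J. Ash, A. Krishnamurthy. TailSFT: Filtered fine-tuning improves post-training performance. arXiv:2608.25756, 2026.
- S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. ICML, 2022.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- H. White. Maximum likelihood estimation of misspecified models. *Econometrica*, 1982.
- Y. Xu, Y. Yuan, R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

## A Additional Related Work

**Misspecification.** Amortila et al. (2024) show that least squares can concentrate a uniformly small approximation error on a rare region. This is the regression analogue of Section 3.2, and their remedy is a nonconvex minimax estimator. The use of higher-order score identities to test a model goes back at least to White (1982).

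**Conditioned data.** Kontonis et al. (2019) estimate a Gaussian from samples restricted to an unknown set of bounded complexity. Joshi et al. (2025) learn from correct demonstrations when the reward class is small. We place no restriction on the sets $S_x$.

## B Theoretical Analysis: MomentSFT

### B.1 Proof of Theorem 3.3

We first reduce the theorem to a moment bound for a scalar process. We then prove two lemmas about that process and combine them with a pathwise inequality.

**Reduction to a scalar process.** Fix $\theta\in\Theta$. Write $\pi=\pi_\theta$, $A=A_\pi$ and $w=(\theta,1)$, so that $\|w\|\le\sqrt2$. Let $\lambda_h(v)=\log(\pi_h(v)/Q_h(v))$. Because the softmax normalizer cancels,
$$\delta_h:=\langle w,\Delta_h\rangle=\lambda_h(y_h)-\lambda_h(y'_h).$$
Expectations now include the decoys. Define
$$Z_h=\sum_{i\le h}\delta_i,\qquad R_h=|Z_{h-1}|+|\delta_h|,\qquad R=\max_hR_h,\qquad\rho=\|R\|_k,$$
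$$\gamma_h=\tfrac12\big[(Z_{h-1}+\delta_h)^{k-1}+(Z_{h-1}-\delta_h)^{k-1}\big],\qquad W=\sum_h\gamma_h\delta_h .$$
All these variables are bounded. Since $k-1$ is even, $\frac12R_h^{k-1}\le\gamma_h\le R_h^{k-1}$.

Fix any $\eta>\mathrm{KL}(\pi)+\sqrt2\|G(Q)\|$, and set
$$\mathfrak a=\mathcal C_k(\pi)+k\eta^{1/k}.$$
Pairing the two parts of $G(Q)$ with $w$ and $w^{\otimes k}$ gives
$$|\mathbb EZ_H|\le\sqrt2\|G(Q)\|,\qquad|\mathbb EW|\le2^{k/2}\eta .\tag{2}$$
We have $A_Q=A+\sum_h\lambda_h(y_h)$, and Jensen's inequality gives $\mathbb E[\lambda_h(y'_h)\mid x,y]\le0$. Hence $A_Q\le A+\mathbb E[Z_H\mid x,y]$. Since $|Z_H|\le R$,
$$\mathrm{KL}(Q)\le\eta,\qquad\mathcal C_k(Q)\le\mathcal C_k(\pi)+\rho .\tag{3}$$
It remains to prove $\rho\le Ck\mathfrak a$. We may assume $\rho^k\ge\eta$, since otherwise this is immediate.

**The process under the comparator.** Let $\mathbb P$ be the law of $(x,y,y')$, and let $\mathbb P_\pi$ be the same law with $\pi_{\mathrm D}$ replaced by $\pi$. The density of $\mathbb P$ with respect to $\mathbb P_\pi$ is $e^A$. Therefore
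$$\mathbb E[e^{-A}f]\le\mathbb E_\pi f\quad\text{for }f\ge0,\qquad\big|\sqrt{\mathbb Ef}-\sqrt{\mathbb E_\pi f}\big|\le\sqrt\eta\quad\text{for }0\le f\le1.\tag{4}$$
The second inequality follows from the triangle inequality in $L_2$ and the bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P_\pi})^2\le\mathrm{KL}(\pi)$.

Let $\mathcal G_h$ be generated by $x$, the ordered pairs $(y_i,y'_i)$ for $i<h$, and the *unordered* pair $\{y_h,y'_h\}$. Let $\mathcal G_{H+1}$ contain everything. Then $|\delta_h|$, $R_h$ and $\gamma_h$ are $\mathcal G_h$-measurable, and $\delta_h$ is $\mathcal G_{h+1}$-measurable.

Put $b=|\delta_h|$ and $c=\cosh(b/2)$. Under $\mathbb P_\pi$, the two orders of a pair $\{v,v'\}$ have odds $\pi_h(v)Q_h(v'):\pi_h(v')Q_h(v)$. Thus, given $\mathcal G_h$, we have $\delta_h=\pm b$ with probabilities $e^{\pm b/2}/(2c)$. It follows that
$$\mathbb E_\pi[e^{-\delta_h/2}\mid\mathcal G_h]=\frac1c,\qquad\mathbb E_\pi[e^{\delta_h/2}\mid\mathcal G_h]=\frac{2c^2-1}{c}\le c^3 .$$
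Define
$$\psi_h=2\log\cosh(\delta_h/2)\ge0,\qquad\zeta_h^-=\frac{\psi_h-\delta_h}2,\qquad\zeta_h^+=\frac{\delta_h-3\psi_h}2 .$$
The preceding display says that
$$\mathbb E_\pi\big[e^{\zeta_h^\pm}\mid\mathcal G_h\big]\le1.\tag{5}$$

**Lemma B.1 (Truncated second moment).** $\mathbb E\min(R,1)^2\le C\eta$.

*Proof.* Let $\Psi=\sum_h\psi_h$. By (4) and (5), $\mathbb E\exp(\sum_h\zeta_h^--A)\le1$. Jensen's inequality and (2) give
$$\mathbb E\Psi\le\mathbb EZ_H+2\,\mathrm{KL}(\pi)\le2\eta.$$
By (4), $\mathbb E_\pi\min(\Psi,1)\le6\eta$.

The indicator $I_h=\mathbf 1\{\psi_1+\dots+\psi_h\le1\}$ is $\mathcal G_h$-measurable. When $I_h=1$, the increment $\delta_h$ is bounded by an absolute constant, so $\delta_h^2\le C\psi_h$. Hence $\sum_hI_h\delta_h^2\le C\min(\Psi,1)$.

Under $\mathbb P_\pi$, the conditional mean of $\delta_h$ is $b\tanh(b/2)\in[0,b^2/2]$, and its conditional variance is at most $b^2$. Separating the drift and applying Doob's $L_2$ inequality gives
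$$\mathbb E_\pi\max_j\Big(\sum_{h\le j}I_h\delta_h\Big)^2\le C\,\mathbb E_\pi\min(\Psi,1)\le C\eta .$$
On $\{\Psi\le1\}$, every $I_h$ equals $1$ and $R\le3\max_j|Z_j|$. The complementary event has $\mathbb P_\pi$-probability at most $6\eta$. Thus $\mathbb E_\pi\min(R,1)^2\le C\eta$, and (4) transfers this bound to $\mathbb P$. ∎

The next lemma is where we pay for misspecification once per sequence. Below, $d(r^{k-1})$ means $(k-1)r^{k-2}dr$ on $(0,\infty)$.

**Lemma B.2 (Weighted maximal inequality).** Let $\zeta$ be $\zeta^+$ or $\zeta^-$, and let $u_h\in[0,R_h]$ be $\mathcal G_h$-measurable. For $r>0$, set
$$X_r=\max_{0\le j\le H}\ \sum_{h\le j}\mathbf 1\{u_h>r\}\,\zeta_h .$$
Then $\int\mathbb EX_r\,d(r^{k-1})\le C\mathfrak a\rho^{k-1}$.

*Proof.* Let $E_r=\{R>r\}$, $p_r=\mathbb P(E_r)$ and $p'_r=\mathbb P_\pi(E_r)$. Outside $E_r$ we have $X_r=0$.

Partition $E_r$ according to the first $h$ with $R_h>r$. The part indexed by $h$ belongs to $\mathcal G_h$, and on it all summands before $h$ vanish. By (5), the exponential of the partial sums is a nonnegative $\mathbb P_\pi$-supermartingale. Ville's maximal inequality, applied conditionally on each part, gives $\mathbb P_\pi(X_r>s)\le p'_re^{-s}$ for $s\ge0$. With (4), this yields
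$$\mathbb E\big[e^{X_r/2-A}\mathbf 1_{E_r}\big]\le\mathbb E_\pi\big[e^{X_r/2}\mathbf 1_{E_r}\big]\le2p'_r\le4(p_r+\eta).$$
Jensen's inequality, conditionally on $E_r$, now gives
$$\tfrac12\mathbb EX_r\le\mathbb E\big[[A]_+\mathbf 1_{E_r}\big]+p_r\log4+p_r\log(1+\eta/p_r),$$
where all terms are zero if $p_r=0$. We integrate the three terms against $d(r^{k-1})$.

The first term integrates to $\mathbb E[[A]_+R^{k-1}]\le\mathcal C_k(\pi)\rho^{k-1}$, by Hölder's inequality.

For the second term, use $k\ge3$, Hölder's inequality, Lemma B.1 and $\eta\le\rho^k$:
$$\int p_r\,d(r^{k-1})=\mathbb ER^{k-1}\le\mathbb E\min(R,1)^2+\mathbb P(R>1)^{1/k}\rho^{k-1}\le C\eta^{1/k}\rho^{k-1}.$$

For the third term, let $\sigma=\rho\eta^{-1/k}$ and $\beta_r=\min\{1,(\sigma/r)^{2(k-1)}\}$. Since $1+\eta/p_r\le(1+\beta_r\eta/p_r)/\beta_r$ and $2\log z\le z$ for $z>0$,
$$p_r\log(1+\eta/p_r)\le p_r\log(1/\beta_r)+\beta_r\eta\le kp_r\,r/\sigma+\beta_r\eta .$$
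The right side integrates to
$$(k-1)\rho^k/\sigma+2\eta\sigma^{k-1}=(k+1)\eta^{1/k}\rho^{k-1}.$$
Adding the three bounds proves the lemma. ∎

**Proof of Theorem 3.3.** Fix $r>0$. Let $X_r^\pm$ be the variables of Lemma B.2 for $\zeta^\pm$ and $u_h=R_h$. Define
$$T_j=\sum_{h\le j}\mathbf 1\{R_h>r\}\,\delta_h,\qquad\Psi(r)=\sum_h\mathbf 1\{R_h>r\}\,\psi_h .$$
The definitions of $\zeta^\pm$ imply that, for every $0\le j\le H$,
$$-2X_r^-\le T_j\le3\Psi(r)+2X_r^+ .\tag{6}$$

Suppose $R=R_m>r$, and let $i$ be the largest index below $m$ with $|Z_i|\le r$. It exists because $Z_0=0$. For $i<h<m$ we have $R_h\ge|Z_h|>r$, so every step in $(i,m]$ is counted by $T$. Consequently
$$R\le r+|T_{m-1}-T_i|+|T_m-T_{m-1}|.$$
Together with (6), this shows that on every path,
$$[R-r]_+\le6\Psi(r)+4X_r^++4X_r^- .$$
Integrating against $d(r^{k-1})$ gives
$$\frac{R^k}k\le6\sum_hR_h^{k-1}\psi_h+4\int(X_r^++X_r^-)\,d(r^{k-1}).\tag{7}$$

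Next let $X_r^0$ be the variable of Lemma B.2 for $\zeta^-$ and $u_h=\gamma_h^{1/(k-1)}$. Since $\gamma_h=\int\mathbf 1\{u_h>r\}\,d(r^{k-1})$,
$$\sum_hR_h^{k-1}\psi_h\le2\sum_h\gamma_h\psi_h=2W+4\sum_h\gamma_h\zeta_h^-\le2W+4\int X_r^0\,d(r^{k-1}).$$
Substitute this into (7), take expectations, and apply (2) and Lemma B.2:
$$\rho^k/k\le12\cdot2^{k/2}\eta+C\mathfrak a\rho^{k-1}.$$
One of the two terms on the right is at least half the left side. Hence $\rho\le C\eta^{1/k}$ or $\rho\le Ck\mathfrak a$, and the first bound implies the second.

By (3), $\mathcal D_k(Q)\le Ck(\mathcal C_k(\pi)+k\eta^{1/k})$. Let $\eta$ decrease to $\mathrm{KL}(\pi)+\sqrt2\|G(Q)\|$, use subadditivity of $z\mapsto z^{1/k}$, and minimize over $\theta$. ∎

### B.2 Proof of Theorem 3.1

Let $C_0\ge1$ be the constant in Theorem 3.3, and let $\Lambda=kBH|\mathcal V|/\xi$. Set
$$\tau=\Big(\frac{\xi}{4C_0k^2}\Big)^k,\qquad\alpha=\Lambda^{-C_1k},\qquad L=B+\log\frac{|\mathcal V|}\alpha,\qquad F=2(2HL)^k,\qquad\nu=\frac\tau{4HF^2}.$$
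Since $L\le(C_1+2)\Lambda^2$, a sufficiently large absolute constant $C_1$ ensures $\alpha\le\tau^2/(64H^2F^2)$. Both $F$ and $1/\tau$ are $\Lambda^{O(k)}$.

**Lemma B.3 (Learning the reference).** With probability at least $0.995$, steps 1–3 stop within time $(d\Lambda)^{O(k)}$ and produce a model with $\|G(Q)\|\le\tau$. The probabilities of this model can be evaluated within the same time.

*Proof.* We first check by induction that each $Q_h$ is a distribution with $Q_h\ge\alpha/|\mathcal V|$. This lower bound gives $\|f_h\|\le L$ and hence $\|\Gamma_h\|\le F$.

The integrand defining $\Gamma_h$ is odd in $\Delta_h$. If $y_h$ and $y'_h$ are both drawn from $Q_h$, swapping them preserves their law and negates $\Delta_h$. Therefore $\sum_vQ_h(v)\Gamma_h(v)=0$. Since $\nu F\le1/4$, the update produces a distribution with the same lower bound.

Suppose the estimates in step 2 are accurate. On stopping, $\|G(Q)\|\le\tau$. At every update, $\langle U,G(Q)\rangle\ge\tau/2$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ and $\log(1-\alpha)\ge-2\alpha$, the update lowers $\mathbb E\ell_Q$ by at least
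$$\frac{\nu\tau}2-H\nu^2F^2-2H\alpha\ge\frac{\tau^2}{32HF^2}.$$
The cross-entropy starts at $H\log|\mathcal V|$ and is nonnegative, so there are $\Lambda^{O(k)}$ updates. We halt the loop after that many rounds in any case.

The vector $\sum_h\Gamma_h$ has at most $2(d+1)^k$ coordinates, each bounded by $HF$. By Hoeffding's inequality and a union bound, $(d\Lambda)^{O(k)}$ demonstrations make all estimates accurate with probability at least $0.995$.

To evaluate a model along a given prefix, compute the next-token distributions at all its positions, one round at a time. Each round needs only the previous round's distributions along the same prefix. Given the prefix, the increments $\Delta_i$ are independent. The moments of $\Sigma_h$ of degree below $k$ can therefore be updated position by position using the binomial formula. These moments determine $\Gamma_h(v)$, so each round costs $(d\Lambda)^{O(k)}$. ∎

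**Lemma B.4 (Returning to the class).** Step 4 can be implemented in time $(d\Lambda)^{O(k)}$ with success probability at least $0.995$. Its output satisfies
$$\mathcal D_k(\pi_{\widehat\theta})\le2\mathcal D_k(Q)+2\min_\theta\mathcal D_k(\pi_\theta)+\xi/2 .$$

*Proof.* The loss $\ell_{\pi_\theta}$ is convex in $\theta$, is $2BH$-Lipschitz, and is at most $H(2B+\log|\mathcal V|)$. Also $\ell_Q\ge0$. Hence $J$ is convex, and its per-example gradients have norm $\Lambda^{O(k)}$. Averaged projected gradient descent reaches the required accuracy in $\Lambda^{O(k)}$ steps if each gradient is estimated to within $\frac14(\xi/4)^k$. Hoeffding's inequality supplies these estimates.

Up to an additive constant, $J$ equals
$$\bar J(\theta)=\mathbb E[A_{\pi_\theta}-A_Q]_+^k+k^k\,\mathrm{KL}(\pi_\theta).$$
For every real $z$, we have $[z]_+^k\le k!\,(e^z-1-z)$. Taking $z=-A_Q$ and using $\mathbb Ee^{-A_Q}\le1$ gives $\|[-A_Q]_+\|_k\le k\,\mathrm{KL}(Q)^{1/k}$. The triangle inequality then gives, for every $\theta$,
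$$\bar J(\theta)^{1/k}\le\mathcal D_k(\pi_\theta)+k\,\mathrm{KL}(Q)^{1/k},\qquad\mathcal D_k(\pi_\theta)\le\mathcal C_k(Q)+2\bar J(\theta)^{1/k}.$$
Apply the second inequality at $\widehat\theta$. Then use $\bar J(\widehat\theta)^{1/k}\le\min_\theta\bar J(\theta)^{1/k}+\xi/4$ and the first inequality. ∎

**Proof of Theorem 3.1.** By Lemma B.3 and Theorem 3.3,
$$\mathcal D_k(Q)\le C_0k\min_\theta\mathcal D_k(\pi_\theta)+\xi/4.$$
Lemma B.4 now gives the claim. Both stages access the data only through means of bounded functions, so the algorithm is also an SQ learner of cost $(d\Lambda)^{O(k)}$. ∎

**Proof of Corollary 3.2.** The covering model has $A_{\pi_\theta}\le\log N$. By the arithmetic–geometric mean inequality,
$$\mathcal D_k(\pi_\theta)\le\log N+k(\log N)^{1/k}\le2\log N+k.$$
Hence $\mathcal C_k(\pi_{\widehat\theta})\le m:=Ck(k+\log N)$. Apply (1) with $\log M=m(3/\varepsilon)^{1/k}$ and $K\ge2M\log(3/\varepsilon)$. The last factor is absorbed into the constant because $\log(3/\varepsilon)\le k(3/\varepsilon)^{1/k}$. ∎

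## C Proof of Theorem 4.1

The instance is a planted constraint satisfaction problem with a $t$-wise uniform planting, in the style of Feldman et al. (2015). Hiding a clean minority among moment-matching outliers is also the idea behind SQ lower bounds for list-decodable regression (Diakonikolas et al., 2021). Here we must additionally arrange for one linear model to cover both groups.

**The mask.** Identify $\mathcal V$ with $\mathbb F_q$, and fix distinct $\omega_1,\dots,\omega_{2H}\in\mathbb F_q$. Draw a uniform polynomial $u$ of degree below $t$ and independent uniform nonzero multipliers $c_j$. Set $e_j=c_ju(\omega_j)$, and split $e=(e',e'')$ into halves of length $H$.

Any $t$ coordinates of $e$ are independent and uniform. With probability $q^{-t}$, the polynomial vanishes and $e=0$. Otherwise $e$ has at most $t-1$ zeros, and in particular $e'\ne0$.

Consider a vector of length $m\in\{H,2H\}$ with $j\le t-1$ zeros. The polynomial vanishes at those $j$ positions with probability $q^{-j}$. Given this, it vanishes at each other position with probability $1/q$. Since $m\le q/2$, it vanishes at none of them with probability at least $1/2$. The multipliers then make the remaining coordinates uniform among nonzero values.

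Because $(1-1/q)^m\ge1/2$, the first $m$ coordinates of $e$ equal the given vector with probability in $[q^{-m}/2,\,2q^{-m}]$. Thus, for every nonzero $e'$ in the support,
$$\Pr[e''\mid e']\le4q^{-H}.\tag{8}$$

**The expert.** Draw independent uniform tables $s_1,\dots,s_{2H}:[n]\to\mathbb F_q$. To generate an example, draw $a\in[n]^{2H}$ uniformly and set
$$(z,y)=s(a)+e,\qquad s(a)=(s_j(a_j))_{j\le2H},\qquad x=(a,z),$$
where $z,y\in\mathbb F_q^H$. Call this law $P_s$, and let $\mu$ be its prompt marginal.

A prompt is *hard* if $e'=0$, and *easy* otherwise. Hard prompts have total probability $q^{-t}=2\varepsilon$. Each has a single possible response, and we let $S_x$ consist of that response.

On an easy prompt, (8) shows that the vector $(q^H/4)P_s(\cdot\mid x)$ has entries in $[0,1]$ and integer sum $q^H/4$. It is therefore a convex combination of indicators of sets of size $q^H/4$. Draw $S_x$ from such a combination, independently across prompts.

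Let $\pi_{\mathrm D}(\cdot\mid x)$ be uniform on $S_x$. This gives Claim 1. Moreover, the average of $\pi_{\mathrm D}(\cdot\mid x)$ over the choice of $S_x$ is $P_s(\cdot\mid x)$.

**Proof of Claim 2.** Index the $d$ coordinates by pairs $((i,b,v),(h,b',v'))$ of elements of $[H]\times[n]\times\mathbb F_q$. Let $\theta_s$ have entries
$$\frac1{Hn}\,\mathbf 1\{v=s_i(b),\ v'=s_{H+h}(b')\},$$
so that $\|\theta_s\|=1$. Let $\phi_h(v)$ equal $2n\log q$ at the $H$ coordinates $((i,a_i,z_i),(h,a_{H+h},v))$ for $i\le H$, and zero elsewhere. These features do not depend on $s$, and their norm is $2n\sqrt H\log q\le\sqrt d$. The logits are
$$\langle\theta_s,\phi_h(v)\rangle=\frac{2\log q}H\cdot\#\{i\le H:e_i=0\}\cdot\mathbf 1\{v=s_{H+h}(a_{H+h})\}.$$

On a hard prompt, the correct token has logit $2\log q$ and all others have logit zero. The correct response therefore has probability at least $(1+1/q)^{-H}\ge\exp(-1/4)$.

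On an easy prompt, at most one logit is nonzero, and it lies in $[0,1]$ because $H\ge2t\log q$. Every response then has probability at least $(q+2)^{-H}\ge\exp(-1/2)\,q^{-H}$.

In both cases, $\pi_{\mathrm D}\le4\exp(1/2)\,\pi_{\theta_s}\le7\pi_{\theta_s}$. ∎

**Lemma C.1 (Queries are uninformative).** Let $P_0$ be the uniform law on $(a,z,y)$. For every fixed query $g$,
$$\mathbb E_{s,S}\big(\mathbb E_{\mu\times\pi_{\mathrm D}}\,g-\mathbb E_{P_0}g\big)^2\le2n^{-(t+1)}.$$

*Proof.* Expand $g(a,\cdot)=\sum_\chi\widehat g_\chi(a)\chi$ in the additive characters of $\mathbb F_q^{2H}$, which take values $\pm1$. Let $I(\chi)$ be the set of coordinates on which $\chi$ is nontrivial. By $t$-wise uniformity,
$$\mathbb E_{P_s}g-\mathbb E_{P_0}g=\sum_{|I(\chi)|>t}\mathbb E[\chi(e)]\ \mathbb E_a\big[\widehat g_\chi(a)\chi(s(a))\big].$$
The expectation $\mathbb E_s[\chi(s(a))\chi'(s(a'))]$ equals $1$ if $\chi=\chi'$ and $a,a'$ agree on $I(\chi)$. Otherwise it is zero. The second moment of the sum is therefore at most
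$$\sum_{|I(\chi)|>t}n^{-|I(\chi)|}\,\mathbb E\Big[\big(\mathbb E[\widehat g_\chi(a)\mid a_{I(\chi)}]\big)^2\Big]\le n^{-(t+1)},$$
by Jensen's inequality and Parseval's identity.

Given $s$, the independent choices of $S_x$ add a mean-zero error. Its variance is at most $\sum_x\mu(x)^2\le n^{-2H}\le n^{-(t+1)}$. ∎

**Proof of Claim 3.** Let the oracle answer $\mathbb E_{P_0}g$ whenever that answer is valid, and truthfully otherwise. Fix the learner's randomness. If all answers come from $P_0$, the learner makes a fixed sequence of queries and returns a fixed policy $\bar\pi$.

Since $d\le n^4$, its cost is at most $n^{t+1}/16$. By Lemma C.1, Chebyshev's inequality and a union bound, all these answers are valid with probability at least $7/8$ over the instance.

On hard prompts, $(z,y)=s(a)$. For each fixed $a$, the random tables make $y$ uniform and independent of $z$. Hence
$$\mathbb E_s\,\mathbb E[\bar\pi(y\mid x)\mid x\text{ hard}]=q^{-H}.$$
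With probability at least $7/8$ over $s$, the inner expectation is at most $8q^{-H}$.

Suppose both events hold, and let $K\le q^H/16$. By a union bound, $K$ samples solve a random hard prompt with probability at most $1/2$. By Markov's inequality, $\bar\pi(y\mid x)\le1/K$ on at least half of the hard prompts, where $\pi_{\mathrm D}(y\mid x)=1$. Since hard prompts have probability $2\varepsilon$,
$$\mathrm{pass@}K(\bar\pi)\le1-\varepsilon,\qquad\mathrm{Cov}_K(\bar\pi)\ge\varepsilon.$$
These conclusions hold with probability at least $3/4$ jointly over the instance and the learner's randomness. By averaging, some fixed instance satisfies the claim. ∎
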